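# Following the score into the tails: every direct cause, with hidden confounders and mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

In additive noise models with hidden variables, the score criterion of Montagna et al. (2025) finds the direct causes of a variable only when its observed parents are d-separated from its hidden parents. We remove this graphical condition. First, we prove that if the hidden effects are bounded, then every direct edge between observed variables is identifiable, together with its mechanism, for any arrangement of hidden confounders and mediators. The result covers heavy-tailed noise with all continuous mechanisms, and exponential or light tails with explicit exceptions. It uses neither faithfulness nor genericity. Second, for Gaussian-type noise and Lipschitz mechanisms, we allow hidden effects of any sublinear growth, and show that linear growth breaks identifiability. The proofs give a population-level algorithm that uses quadratically many sink tests.

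## 1 Introduction

When all variables are measured, an additive noise model usually determines its causal graph (Hoyer et al., 2008; Peters et al., 2014), and the graph can be read from the score $\nabla\log p$ (Rolland et al., 2022). Hidden variables add two rival explanations for a dependence between $V_i$ and $V_j$: a common cause and an unmeasured intermediate step. Either can also be present alongside a direct edge.

Montagna et al. (2025) study the equations $V_j:=f_j(V_{\mathrm{PA}_j})+g_j(U^j)+N_j$, where $U^j$ collects the hidden parents of $V_j$. Their main result (their Section 4.2) concerns faithful, restricted additive noise models and a pair $V_i,V_j$ adjacent in the marginal graph. Their criterion asks for a set of observed variables, containing the pair, on which the score of $V_j$ is a function of its regression residual. They state that this happens exactly when $V_{\mathrm{PA}_j}$ is d-separated from $U^j$ and $V_i$ is a parent of $V_j$, with "ancestor" replacing "parent" for linear mechanisms. One confounded parent therefore hides all the edges into $V_j$. Pham et al. (2026) recover some confounded edges when mechanisms are additive in each parent, and Li et al. (2024) treat confounding by jointly Gaussian errors. Neither result covers an arbitrary graph of hidden confounders and mediators.

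Our starting point is that conditioning on the non-descendants of $V_j$ reweights the values of $g_j(U^j)$ but does not change which values are possible. A direct cause, in contrast, translates the whole range of $f_j+g_j$. We show that this translation can be recovered through the unknown noise, and that it cannot be attributed to the reverse direction.

**Contributions.** *(i)* We give a score criterion that identifies all direct causes and all mechanisms $f_j$, with no condition on the graph (Theorem 4). For linear mechanisms it returns parents, not only ancestors. *(ii)* When a causal order is known, we need no tail condition and only a one-sided bound on $g_j$ (Proposition 2). *(iii)* We show by examples why conditions on $g_j$ and $f_j$ are needed (Section 5). These analytic conditions replace the graphical one, so our model class and that of Montagna et al. are not nested.

## 2 Model definition

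### 2.1 Causal model with hidden variables

Let $\mathcal G$ be a finite DAG on observed variables $V_1,\dots,V_d$ and hidden variables $U$. Hidden variables may have observed parents, and their number is unknown. We write $\mathrm{PA}_j$ for the indices of the observed parents of $V_j$.

**Assumption 1 (Structural equations).** The variables follow a structural causal model on $\mathcal G$ with independent noise terms, and
$$V_j:=f_j(V_{\mathrm{PA}_j})+g_j(U^j)+N_j,\qquad j=1,\dots,d.\tag{1}$$
Each $f_j$ is continuous and each $g_j$ is measurable. Each $N_j$ has a *noise density* $\nu_j$, by which we mean a bounded, continuous, strictly positive density on $\mathbb R$. Given its parents, each hidden variable has a strictly positive density with respect to a fixed $\sigma$-finite measure, and this density is continuous in the observed parents.

Hidden variables may thus be discrete or follow non-additive equations. All marginal densities $p(v_S)$ have positive continuous versions (Lemma 5), which we always use. A *causal order* is the restriction to $V$ of a topological order of $\mathcal G$. A set $Z\subseteq\{1,\dots,d\}$ is *parent-closed* if $\mathrm{PA}_j\subseteq Z$ for all $j\in Z$.

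### 2.2 Tail regimes

We classify a noise density $\nu$ by its score $\psi=(\log\nu)'$, assumed to exist and be continuous outside a bounded interval. Let $K(t)=\log\int e^{tn}\nu(n)\,dn$. We call $\nu$ *nearly Gaussian* if $K(t)+K(-t)=\sigma^2t^2+O(|t|)$ for some $\sigma$. A Gaussian plus an independent bounded variable is an example.

A *section* of a function in one argument is obtained by fixing all the other arguments. Each regime below consists of a noise condition and a list of *degenerate* sections.

- **Regime H (heavy tails).** $\psi(n)\to0$ as $|n|\to\infty$, as for Student and Cauchy noise. Only constant sections are degenerate.
- **Regime E (exponential or heavier tails).** $\psi$ has finite limits at $\pm\infty$, as for Laplace and logistic noise. A section is degenerate if it is bounded on $[0,\infty)$ or on $(-\infty,0]$.
- **Regime L (light tails).** As $|n|\to\infty$, we have $|\psi(n)|\to\infty$ and $\psi(n+w)/\psi(n)\to1$ uniformly for bounded $w$. Examples are $\nu\propto e^{-|n|^r}$ with $r>1$. Constant sections are degenerate. If $\nu$ is nearly Gaussian, so are all affine sections.
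- **Regime Q (Gaussian-type tails).** $\psi$ is Lipschitz on $\mathbb R$, and $n\psi(n)\le-cn^2$ for some $c>0$ and all large $|n|$. Affine sections are degenerate.

**Assumption 2 (Regime).** There is one regime such that every $\nu_j$ meets its noise condition, and every $f_j$ has at least one non-degenerate section in each parent. Moreover:

- In regimes H, E and L, every $g_j$ is bounded. The bound need not be small or known.
- In regime Q, $g_j(u)=o(|u|)$ as $|u|\to\infty$. The hidden variables are real and follow additive noise equations whose noise also meets the Q condition. All mechanisms, including $f_j$ and $g_j$, are Lipschitz.

In regime H, the condition on $f_j$ only says that it depends on each of its arguments.

> **Problem definition.** Given the law of $V$ and the regime, determine every set $\mathrm{PA}_j$, and every $f_j$ up to an additive constant.

## 3 A score criterion for direct effects

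Let $p(y\mid x)$ be a positive conditional density, with $y\in\mathbb R$ and $x\in\mathbb R^m$. When it is smooth in $y$, it carries the same information as the score component
$$s(y,x)=\partial_y\log p(x,y)=\partial_y\log p(y\mid x).$$
The next definition is therefore a condition on one component of the score.

**Definition 1 (Shift).** In regimes H, E and L, a continuous function $\phi$ is a *shift* of $p(y\mid x)$ if
$$p(y\mid x)=\int\nu\big(y-\phi(x)-w\big)\,\mu_x(dw)\quad\text{for all }x,y.\tag{2}$$
Here $\nu$ is a noise density of the regime and $\mu_x$ is a probability kernel. The convex hull of the support of $\mu_x$ must be one compact interval $[a,b]$, the same for all $x$.

In regime Q, a continuous $\phi$ is a shift if $p(y\mid x)$ is $C^1$ in $y$ and, for all $x,x'$,
$$\phi(x)-\phi(x')=\lim_{y\to+\infty}\frac{\log p(y\mid x)-\log p(y\mid x')}{-s(y,x')},\tag{3}$$
$$\liminf_{y\to+\infty}\frac{-s(y,x)}{y}>0.\tag{4}$$
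We also require
$$s(y,x)-s(0,x)=o(|x|)\quad\text{as }|x|\to\infty,\text{ uniformly for bounded }y.\tag{5}$$

A shift is *admissible* if it has a non-degenerate section in every argument on which it depends.

When $a=b=0$, equation (2) reads $s(y,x)=\psi(y-\phi(x))$. This is the property tested by Montagna et al. The case $a<b$ allows a hidden input whose law varies with $x$.

**Definition 2 (Sink test).** An index $k\in Z$ *passes the sink test in $Z$ with shift $\phi$* if $\phi$ is a function of $v_{Z\setminus\{k\}}$ with the following property. For every $S\subseteq Z\setminus\{k\}$ containing the arguments on which $\phi$ depends, $\phi$ is an admissible shift of $p(v_k\mid v_S)$.

In regimes H, E and L it suffices to check $S=Z\setminus\{k\}$. Indeed, averaging (2) over coordinates on which $\phi$ does not depend only averages the measures $\mu_x$, and this preserves the hull $[a,b]$.

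**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $S\supseteq\mathrm{PA}_j$ index observed non-descendants of $V_j$. Then $f_j$ is an admissible shift of $p(v_j\mid v_S)$.*

All proofs are in Appendix C.

## 4 Identifiability from the tails of the score

### 4.1 Warm up: identifiability with a known order

We first show that a shift cannot be absorbed into the hidden input.

**Proposition 2.** *(i) In each regime, two shifts of the same conditional density differ by a constant.*

*(ii) Suppose two models satisfy Assumption 1, have all $g_j$ bounded above, share a causal order, and induce the same law of $V$. Then their mechanisms $f_j$ agree up to additive constants.*

Part (ii) needs no moments or tail conditions. The unknown noise cancels when we compare the characteristic functions of $V_j$ at two values of its predecessors.

### 4.2 Identifiability with an unknown order

The main difficulty is that a cause might appear to be shifted by its effect. The following result rules this out, apart from the degenerate cases.

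**Proposition 3 (Shifts cannot be reversed).** *Let $(X,Y)$ have a positive continuous density on $\mathbb R^2$ with finite continuous marginals. Suppose that, in one regime, $p(y\mid x)$ has shift $f$ and $p(x\mid y)$ has shift $h$. In regime L, suppose also that $\mathbb E e^{tX}<\infty$ for all real $t$. Then $f$ and $h$ are both degenerate.*

The reason depends on the tails. With heavy tails, the reverse model makes a large value of $X$ uninformative about $Y$. The conditional laws of $Y$ must then approach its marginal law. This is impossible for non-constant $f$, because after the noise is removed the marginal has a strictly wider range than any conditional. With light tails, the log-likelihood ratio between two values of $X$, at large $Y$, is proportional to the increment of $f$. The reverse model makes it proportional to the increment of $X$, so $f$ is affine.

We can now state the main result.

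**Theorem 4 (All direct causes).** *Let Assumptions 1 and 2 hold, with $\mathcal G$ arbitrary, and let $Z$ be non-empty and parent-closed.*

1. *Some $k\in Z$ passes the sink test in $Z$.*
2. *If $k$ passes the sink test in $Z$ with shift $\phi$, then $Z\setminus\{k\}$ is parent-closed and $\phi-f_k$ is constant. In particular,*
$$V_i\to V_k\text{ is an edge of }\mathcal G\iff\phi\text{ depends on }v_i.$$
3. *Every model that satisfies Assumptions 1 and 2 in the same regime and induces the same law of $V$ has the same sets $\mathrm{PA}_j$, and the same $f_j$ up to additive constants.*

The competing model in part 3 may have a different causal order, different noise laws, and any number of hidden variables. The theorem also identifies $f_k(v)-f_k(v')$, the effect on $V_k$ of changing its observed parents while its hidden parents are held fixed.

**Connections to linear models.** A non-constant affine section is non-degenerate in regimes H and E, and in regime L unless the noise is nearly Gaussian. In these cases the theorem recovers the parents and coefficients of linear mechanisms. Linear and nonlinear mechanisms may occur in the same model.

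**Connections to ancestral graphs.** The theorem recovers the subgraph of $\mathcal G$ induced on $V$. A path $V_i\to U\to V_k$ produces no edge in this subgraph. We do not claim to distinguish such a path from $V_i\leftarrow U\to V_k$.

### 4.3 An algorithm for causal discovery

**Algorithm 1.** Set $Z=\{1,\dots,d\}$. While $Z\neq\emptyset$:

1. Find any $k\in Z$ that passes the sink test in $Z$, with shift $\phi$.
2. Output $\phi$, and an edge $V_i\to V_k$ for each $v_i$ on which $\phi$ depends.
3. Remove $k$ from $Z$.

By Theorem 4, $Z$ stays parent-closed and the output is correct after at most $d(d+1)/2$ sink tests. In regimes H, E and L, these tests involve only $d$ marginal densities. By comparison, the algorithm of Montagna et al. examines exponentially many subsets in the worst case. Our count refers to population tests and is not a running time on samples.

## 5 Examples and limits

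**Example 1 (A confounder and a mediator at once).** Let $U_1$ and all noise terms be independent Student variables, and set
$$V_1=\tanh U_1+N_1,\qquad U_2=V_1^2+N_U,\qquad V_2=\theta\sin V_1+10\tanh(U_1+U_2)+N_2.$$
The d-separation condition of Montagna et al. fails whenever $\theta\ne0$, and there is no third observed variable to exploit. Regime H applies, so $\theta$ is identified, including whether it is zero.

**Example 2 (Linear growth of $g_j$ is too much).** Let $r(v)=v+\sin v$ and $\varepsilon>0$, take Gaussian noise, and set
$$V_1=N_1,\qquad U=(1-\theta)\,r(V_1)/\varepsilon+N_U,\qquad V_2=\theta\,r(V_1)+\varepsilon U+N_2.$$
Then $V_2=r(V_1)+\varepsilon N_U+N_2$ for every $\theta$, although the direct edge is absent when $\theta=0$. All requirements of regime Q hold except $g_2(u)=o(|u|)$, so this growth threshold is sharp. The same construction works with noise from the other regimes. The residual criterion of Montagna et al. also holds here for every $\theta$, so it too can certify a direct edge only if such mediators are excluded.

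**Example 3 (Degenerate sections).** A correlated Gaussian pair is reversible, so affine sections must be excluded for Gaussian noise. For regime E, take the bivariate logistic density of Gumbel (1961),
$$p(x,y)=\frac{2e^{x+y}}{(1+e^x+e^y)^3}.$$
Here $p(y\mid x)=\nu\big(y-\log(1+e^x)\big)$ with $\nu(n)=2e^n/(1+e^n)^3$, whose score tends to $1$ at $-\infty$ and to $-2$ at $+\infty$. By symmetry the model is reversible. The mechanism is nonlinear and unbounded, but bounded on one half-line. Unboundedness on a single half-line therefore does not suffice.

## 6 Conclusion

Under a growth bound on the hidden effects and a regularity condition on the noise tails, the observational law determines all direct causes among the observed variables, whatever the hidden graph. Two questions remain open. We do not treat models that mix light-tailed noise with heavier noise, unless a causal order is known. We also give no finite-sample guarantees. The arguments rely on tails and analytic continuation, so estimation may be slow without further assumptions.

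## Appendix A Related works

**Causal discovery with hidden variables.** Maeda and Shimizu (2021) orient pairs that are joined by no unobserved causal or backdoor path. Pham et al. (2026) go beyond this in certain configurations, using other observed variables and faithfulness assumptions. Ashman et al. (2023) require that no pair be both confounded and directly linked. Li et al. (2024) allow such pairs, and prove generic identifiability for correlated Gaussian errors and sublinear $f_j$. In linear non-Gaussian models, Salehkaleybar et al. (2020) identify ancestral relations. These works permit hidden effects that Assumption 2 excludes, but none recovers all direct edges for every hidden graph.

**Tails and supports.** Gnecco et al. (2021) and Routh and Bai (2026) use heavy tails to learn ancestral relations in linear and homogeneous models. The closest precedent for Proposition 2 is Ben-Moshe and Genesove (2025). They observe that a fixed support endpoint identifies a structural function despite endogeneity, with the outcome known in advance and added errors handled through panel data. Formula (3) is an instance of identification at infinity, as in D'Haultfœuille and Maurel (2013).

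**Proof techniques.** Removing sinks and reducing to two variables by conditioning follow Peters et al. (2014). Without hidden variables, reversible pairs were studied by Hoyer et al. (2008) and classified by Zhang and Hyvärinen (2009), whose exceptions already involve exponential tails as in Example 3. In the affine case of regime L, we combine the finite-difference proof of the Darmois–Skitovich theorem (Kagan et al., 1973) with the rescaling argument of Hyers (1941).

## Appendix B Useful results

**Lemma 5.** *Under Assumption 1, every $p(v_S)$, defined by integrating the Markov factorization, is positive and continuous. Suppose $S\supseteq\mathrm{PA}_j$ indexes non-descendants of $V_j$. Then $p(v_j\mid v_S)$ satisfies equation (2) with $\nu=\nu_j$, $\phi=f_j$, and measures $\mu_x$ that share one support, contained in the closure of the range of $g_j$.*

*Proof.* Fix $v_S$. The product of the Markov factors of the nodes outside $S$ is a probability density in those nodes, as one sees by integrating in reverse topological order. It is positive and pointwise continuous in $v_S$. By Scheffé's lemma it is continuous in $v_S$ as an element of $L^1$. The factors of the nodes in $S$ are bounded, positive and continuous in $v_S$. The first claim follows by dominated convergence.

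For the second claim, write $x=v_S$ and $y=v_j$. Let $\xi$ list the remaining non-descendants of $V_j$, which include $U^j$. The non-descendants have a joint density $q(x,\xi)>0$, and integrating out the descendants gives
$$p(x,y)=\int q(x,\xi)\,\nu_j\big(y-f_j(x)-g_j(\xi)\big)\,d\xi.\tag{6}$$
If $\xi$ is empty, the integral is over a single point. Let $\mu_x$ be the image of $q(x,\xi)\,d\xi/p(x)$ under $g_j$. Since $q>0$, all $\mu_x$ have the same null sets, hence the same support. ∎

**Lemma 6.** *Suppose the characteristic functions of two laws on $\mathbb R$ agree near $0$. The laws are equal if (i) both supports are bounded above, or (ii) one support is compact.*

*Proof.* (i) Both functions extend holomorphically to the lower half-plane, continuously up to the real axis. Their difference vanishes on a real interval. By Schwarz reflection and the identity theorem, it vanishes everywhere.

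(ii) Both functions are smooth near $0$, so both laws have all moments, and the moments agree. The moment of order $2m$ is at most $R^{2m}$ for some $R$. Hence both laws are carried by $[-R,R]$, and (i) applies. ∎

## Appendix C Proofs of the main results

Positive constants $c$ and $C$ may change from line to line.

### C.1 Proof of Proposition 1

Admissibility is part of Assumption 2. In regimes H, E and L, the rest is Lemma 5.

Consider regime Q. We use (6) and drop the index $j$. Every noise density satisfies
$$cn^2-C\le-\log\nu(n)\le C(1+n^2),\qquad|\psi(n)|\le C(1+|n|).$$
The map from the non-descendants $z=(x,\xi)$ to their noise values is Lipschitz. So is its inverse, obtained by solving the equations in topological order. Since $q$ is the product of the noise densities at these values,
$$c|z|^2-C\le-\log q(z)\le C(1+|z|^2),\qquad\Big|\log\frac{q(x,\xi)}{q(x',\xi)}\Big|\le C_{x,x'}(1+|\xi|).\tag{7}$$
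Also, for every $\varepsilon>0$ we have $|g(\xi)|\le\varepsilon|\xi|+C_\varepsilon$.

Let $\mathbb E_{x,y}$ denote expectation over $\xi$ under the normalized integrand of (6). Since $\nu'$ is bounded and continuous, $p(y\mid x)$ is $C^1$ in $y$, and
$$s(y,x)=\mathbb E_{x,y}\,\psi\big(y-f(x)-g(\xi)\big).\tag{8}$$

*Step 1: for fixed $x$, $\mathbb E_{x,y}|\xi|=o(y)$ as $y\to+\infty$.* Put $r=f(x)+g(\xi)$ and take $y\ge1$. Then
$$|\log\nu(y-r)-\log\nu(y)|\le C|r|(1+y+|r|).$$
Divide the integrand of (6) by $\nu(y)$. On $|\xi|\le1$, the result is at least $e^{-Cy}$. Now fix $\eta>0$. On $|\xi|\ge\eta y$, the displayed bound is $o(|\xi|^2)$ as $y\to\infty$. By (7), the divided integrand is there at most $Ce^{-c|\xi|^2/2}$ for large $y$. Therefore
$$\mathbb E_{x,y}|\xi|\le\eta y+Ce^{Cy}\int_{|\xi|\ge\eta y}|\xi|e^{-c|\xi|^2/2}\,d\xi=\eta y+o(1).$$

*Step 2: conditions (3) and (4).* Since $\psi$ is Lipschitz, (8) and Step 1 give $s(y,x)=\psi(y)+o(y)$. As $-\psi(y)\ge cy$ for large $y$, condition (4) follows.

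Let $\ell(\xi)$ be the logarithm of the ratio of the integrands of (6) at $(x,y)$ and at $(x',y)$. By (7) and the Lipschitz property of $\psi$,
$$\ell(\xi)=-\psi(y)\big(f(x)-f(x')\big)+O(1+|\xi|),$$
uniformly in $y$. Jensen's inequality, applied once in each direction, gives
$$\mathbb E_{x',y}\,\ell\le\log\frac{p(x,y)}{p(x',y)}\le\mathbb E_{x,y}\,\ell.$$
By Step 1, both bounds equal $-\psi(y)(f(x)-f(x'))+o(y)$. Passing to conditional densities adds a term independent of $y$. This proves (3).

*Step 3: condition (5).* Let $y$ range over a bounded set. The integrand of (6) is at least $e^{-C(1+|x|^2)}$ on $|\xi|\le1$, and at most $Ce^{-c|\xi|^2}$ everywhere. Hence
$$\mathbb E_{x,y}|\xi|\le A(1+|x|)+Ce^{C(1+|x|^2)}\int_{|\xi|>A(1+|x|)}|\xi|e^{-c|\xi|^2}\,d\xi.$$
For a large enough constant $A$, this is $O(1+|x|)$. Thus $\mathbb E_{x,y}|g(\xi)|=o(|x|)$. Equation (8) now gives $s(y,x)=\psi(-f(x))+o(|x|)$ uniformly for bounded $y$, which implies (5). ∎

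### C.2 Proof of Proposition 2

In regime Q, part (i) follows from (3). For the other regimes and for part (ii), it suffices to compare two representations of the form (2). In part (ii) these come from Lemma 5, with $S$ the predecessors of $j$ in the common order.

Call the representations $(\nu,\phi,\mu_x)$ and $(\tilde\nu,\tilde\phi,\tilde\mu_x)$. The supports of $\mu_x$ and $\tilde\mu_x$ have finite maxima $b$ and $\tilde b$ that do not depend on $x$. Let $\rho_x$ be $\mu_x$ translated by $\phi(x)$, and define $\tilde\rho_x$ likewise. Then $\nu*\rho_x=\tilde\nu*\tilde\rho_x$ for all $x$. Consequently,
$$\nu*\tilde\nu*\rho_x*\tilde\rho_{x'}=\nu*\tilde\nu*\rho_{x'}*\tilde\rho_x.$$
The characteristic function of $\nu*\tilde\nu$ does not vanish near $0$. Lemma 6(i) therefore gives $\rho_x*\tilde\rho_{x'}=\rho_{x'}*\tilde\rho_x$. Maxima of supports add under convolution of probability measures, so
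$$\phi(x)+b+\tilde\phi(x')+\tilde b=\phi(x')+b+\tilde\phi(x)+\tilde b.$$
Thus $\phi-\tilde\phi$ is constant. ∎

### C.3 Proof of Proposition 3

Write $k(y\mid x)$ and $l(x\mid y)$ for the two conditional densities, so that
$$p_X(x)\,k(y\mid x)=p_Y(y)\,l(x\mid y).\tag{9}$$
In regimes H, E and L we have
$$k(y\mid x)=\int\nu_2(y-f(x)-w)\,\mu_x(dw),\qquad l(x\mid y)=\int\nu_1(x-h(y)-w)\,\lambda_y(dw).$$
Let $[a,b]$ be the common hull of the supports of the $\mu_x$, and let $\psi_i$ be the score of $\nu_i$. From (9),
$$\frac{k(y\mid x)}{k(0\mid x)}=\frac{p_Y(y)}{p_Y(0)}\cdot\frac{l(x\mid y)}{l(x\mid0)}.\tag{10}$$
In regimes H, E and Q the hypotheses are symmetric, so there we only treat $f$.

**Regime H.** As $|n|\to\infty$, $\nu_i(n+w)/\nu_i(n)\to1$ uniformly for bounded $w$. Hence $l(x\mid y)/l(x\mid0)\to1$ as $x\to+\infty$. By (10),
$$\frac{k(y\mid x)}{k(0\mid x)}\longrightarrow\frac{p_Y(y)}{p_Y(0)}\quad\text{for every }y.\tag{11}$$
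Choose $x_n\to+\infty$ such that $f(x_n)\to\tau\in[-\infty,\infty]$ and $\mu_{x_n}$ converges weakly to a law $\mu_\infty$ on $[a,b]$. If $\tau$ were infinite, the left side of (11) would tend to $1$ along $x_n$, making the density $p_Y$ constant on $\mathbb R$. So $\tau$ is finite.

Let $\rho_\infty$ be $\mu_\infty$ translated by $\tau$. Then $k(\cdot\mid x_n)$ converges pointwise to the positive probability density $\nu_2*\rho_\infty$. By (11) this density is proportional to $p_Y$, and hence equal to it.

On the other hand, $p_Y=\nu_2*\rho$, where $\rho=\int\rho_x\,p_X(x)\,dx$ and $\rho_x$ is $\mu_x$ translated by $f(x)$. The characteristic functions of $\rho$ and $\rho_\infty$ therefore agree near $0$. Lemma 6(ii) gives $\rho=\rho_\infty$.

It follows that $\rho_x$ is carried by $[a+\tau,b+\tau]$ for almost every $x$. Its support has hull $[a+f(x),b+f(x)]$, so $f(x)=\tau$ almost everywhere. By continuity, $f$ is constant.

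**Regime E.** Suppose $f$ is unbounded on both half-lines. Put $\alpha_\pm=-\lim_{n\to\pm\infty}\psi_1(n)$. Integrability of $\nu_1$ gives $\alpha_-\le0\le\alpha_+$. For fixed $y$, as $x\to\pm\infty$,
$$\frac{l(x\mid y)}{\nu_1(x)}\longrightarrow e^{\alpha_\pm h(y)}\int e^{\alpha_\pm w}\lambda_y(dw).$$
The last integral lies between two positive constants that do not depend on $y$.

Since $f$ is continuous, there are sequences $x_n^\pm\to\pm\infty$ along each of which $f$ tends to $+\infty$ or to $-\infty$. Since $\psi_2$ has finite limits, $k(y\mid x_n^\pm)/k(0\mid x_n^\pm)\to e^{\beta_\pm y}$ for some real $\beta_\pm$. Taking limits in (10) gives two lower bounds,
$$p_Y(y)\,e^{\alpha_\pm h(y)}\ge c\,e^{\beta_\pm y}\quad\text{for all }y.$$
Choose $\theta\in[0,1]$ with $\theta\alpha_++(1-\theta)\alpha_-=0$. The geometric mean of the two bounds with these weights gives $p_Y(y)\ge ce^{\beta y}$ on all of $\mathbb R$, for some real $\beta$. This contradicts the integrability of $p_Y$.

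**Regime L.** *Step 1: both shifts are affine.* Put $t=-\psi_2(y)$. As $y\to+\infty$ we have $t\to+\infty$, because $|\psi_2|\to\infty$ and $\nu_2$ is integrable. Uniformly for bounded $r$,
$$\log\nu_2(y-r)-\log\nu_2(y)=-\int_0^r\psi_2(y-u)\,du=rt+o(t).$$
Since $b$ is the maximum of the support of $\mu_x$, we also have $\log\int e^{tw}\mu_x(dw)=bt+o(t)$. For fixed $x$, it follows that
$$\log k(y\mid x)=\log\nu_2(y)+t\,(f(x)+b)+o(t).$$
Subtracting the same identity at $x=0$ and using (9),
$$f(x)-f(0)=\lim_{y\to+\infty}\frac{1}{-\psi_2(y)}\log\frac{l(x\mid y)}{l(0\mid y)}.\tag{12}$$

Choose $y_n\to+\infty$ along which $h$ converges in $[-\infty,\infty]$. If the limit is finite, the logarithm in (12) stays bounded along $y_n$, so $f$ is constant.

If the limit is infinite, put $r_n=\psi_1(-h(y_n))$. For fixed $x$, uniformly for bounded $w$,
$$\log\frac{\nu_1(x-h(y_n)-w)}{\nu_1(-h(y_n)-w)}=x\,r_n(1+o(1)).$$
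The ratio $l(x\mid y_n)/l(0\mid y_n)$ is a weighted average of these ratios, so its logarithm obeys the same estimate. Taking $x=1$ in (12) gives $r_n/(-\psi_2(y_n))\to f(1)-f(0)$. Hence $f(x)-f(0)=x\,(f(1)-f(0))$ for all $x$.

So $f$ is affine, and it is constant whenever $h$ is. This step did not use the moment hypothesis, so it also holds with $f$ and $h$ exchanged. Either both shifts are constant, and we are done, or they have non-zero slopes $\alpha$ and $\beta$ respectively.

*Step 2: non-zero slopes force nearly Gaussian noise.* Let $K_1,K_2,K_X,K_Y$ be the cumulant generating functions of $\nu_1,\nu_2,X,Y$. The first two are finite by the tail condition, and the third by hypothesis. Conditioning on $X$ gives
$$\log\mathbb Ee^{sX+tY}=K_2(t)+K_X(s+\alpha t)+O(|t|),$$
uniformly in $(s,t)\in\mathbb R^2$. In particular $K_Y$ is finite, and the situation is now symmetric. Conditioning on $Y$ instead and comparing,
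$$\big|K_2(t)+K_X(s+\alpha t)-K_1(s)-K_Y(t+\beta s)\big|\le C(|s|+|t|).$$
Starting at $(0,t)$, take successive differences along the vectors $(-\alpha u,u)$, $(0,u)$ and $(-u/\beta,u)$. They remove the terms $K_X$, $K_1$ and $K_Y$, respectively. With $\Delta_uF(t)=F(t+u)-F(t)$, what remains is
$$|\Delta_u^3K_2(t)|\le C(|t|+|u|).$$

The even convex function $F(t)=K_2(t)+K_2(-t)$ obeys the same bound, and $F(0)=0$. Setting $t=-u$ gives $|F(2u)-4F(u)|\le C|u|$. Summing a geometric series shows that
$$F_\infty(u)=\lim_{m\to\infty}4^{-m}F(2^mu)$$
exists and satisfies $|F_\infty(u)-F(u)|\le C|u|$.

The function $F_\infty$ is even, vanishes at $0$, and has $\Delta_u^3F_\infty=0$ for all $u$. Hence $F_\infty(nu)=n^2F_\infty(u)$ for all integers $n$. It is also finite and convex, hence continuous, so $F_\infty(u)=F_\infty(1)u^2$. Thus $\nu_2$ is nearly Gaussian, and by symmetry so is $\nu_1$. Both affine shifts are degenerate.

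**Regime Q.** Let $s_1(x,y)=\partial_x\log l(x\mid y)$ and $s_2(y,x)=\partial_y\log k(y\mid x)$. Fix $x$ and let $y\to+\infty$. By (9), and by (5) applied to $l$,
$$\log\frac{k(y\mid x)}{k(y\mid0)}=\int_0^xs_1(u,y)\,du+O(1)=x\,s_1(0,y)+o(y).$$
Divide by $-s_2(y,0)$, which is eventually at least $cy$ by (4). By (3), the left side tends to $f(x)-f(0)$. The case $x=1$ shows that $s_1(0,y)/(-s_2(y,0))\to f(1)-f(0)$. Hence $f$ is affine. ∎

### C.4 Proof of Theorem 4

Fix a causal order, and let $j$ be the last element of $Z$. Then $Z\setminus\{j\}$ is parent-closed, contains $\mathrm{PA}_j$, and indexes non-descendants of $V_j$.

*Part 1.* Constant sections are degenerate in every regime, so $f_j$ depends exactly on the arguments in $\mathrm{PA}_j$. By Proposition 1, $j$ passes the sink test in $Z$ with shift $f_j$.

*Part 2.* We use induction on $|Z|$. If $k=j$, which includes the case $|Z|=1$, the claim follows from Propositions 1 and 2(i).

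Suppose $k\ne j$. Fix any values of the variables in $Z\setminus\{j,k\}$, and let $(X,Y)$ have the resulting conditional law of $(V_k,V_j)$. By Lemma 5, its density and its marginals are finite, positive and continuous. Definition 1 is preserved when conditioning coordinates are fixed. Hence $p(y\mid x)$ has as shift the corresponding section of $f_j$ in $v_k$, and $p(x\mid y)$ has as shift the corresponding section of $\phi$ in $v_j$.

In regime L we must check the moment hypothesis. Factor $p(v_{Z\setminus\{j\}})$ along the causal order. Since this set is parent-closed, Lemma 5 puts each factor in the form (2), so the factor of $V_i$ is at most $\sup\nu_i$. All parents of $V_k$ have been fixed, so $f_k$ takes a fixed value $\tau$. Therefore
$$p_X(x)\le C\sup_{|w|\le\sup|g_k|}\nu_k(x-\tau-w),$$
which decays faster than every exponential.

Proposition 3 now shows that both sections are degenerate. The fixed values were arbitrary, so every section of $f_j$ in $v_k$, and every section of $\phi$ in $v_j$, is degenerate. By Assumption 2, $k\notin\mathrm{PA}_j$. By admissibility, $\phi$ does not depend on $v_j$.

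Consequently $k$ passes the sink test in $Z\setminus\{j\}$ with the same shift. By induction, $\phi-f_k$ is constant and $Z\setminus\{j,k\}$ is parent-closed. Since $k\notin\mathrm{PA}_j$, the set $Z\setminus\{k\}$ is parent-closed as well.

*Part 3.* The two models have the same continuous marginal densities, so they agree on every sink test. The full index set is parent-closed in both. Whenever $Z$ is parent-closed in both, part 1 supplies an index $k$ and a shift $\phi$. By part 2, applied to each model, both mechanisms of $V_k$ equal $\phi$ up to a constant, both parent sets consist of the arguments on which $\phi$ depends, and $Z\setminus\{k\}$ is again parent-closed in both. Repeating this $d$ times proves the claim. ∎
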